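# The Sharp Time for Shape, Velocity, and Exact Controllability of the Wave Equation on a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal control time is determined for the wave equation with an integrable potential on any compact metric graph, for any given set of $m$ boundary and interior controls that makes the system exactly controllable in some time. It is the largest of $m$ numbers that do not depend on the potential and that add up to twice the total length. Shape and velocity control each take half as long. The proof rests on an exact form of Minkowski's theorem on successive minima for trains of impulses with incommensurable delays. For the lasso with one boundary and one interior control, the minimal time is the total length. Exact controllability at the minimal time itself can fail.

## 1 Introduction

On a metric graph a wave splits at every vertex, and its pieces can later cancel. The time needed to control it therefore cannot simply be read off from the lengths of rays. In this paper we determine that time for an arbitrary graph and a prescribed set of controls.

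Sufficient times are known in many cases. For trees with boundary controls see [DZ], [AZ1]. Avdonin, Edward and Zhao [AEZ] treated the lasso, a ring of length $2a$ with an attached edge of length $l$. With one boundary and one interior control they obtained shape and velocity controllability in time $a+l$, and from these exact controllability in time $2(a+l)$. General graphs with suitably placed controls were treated in [AZ2], [AE]. For distributed controls, Ammari, Duca, Joly and Le Balc'h [ADJL] found a geometric control condition. They point out that the time it provides is not optimal, and they compute the optimal time in an example.

Without a potential, the reachable set stops growing by time $2L$, where $L$ is the total length; see [DZ], [CFMS]. Formulas for the minimal time are known for first order systems on an interval with a full set of controls at one end [HO]. For commensurable lengths and zero potential the question is one of linear algebra, answered by the controllability indices of Kronecker and Brunovský [Br], [Fo]. We know of no earlier answer for general lengths.

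Let $\Omega$ be a connected graph with finitely many edges $e$, of finite lengths $l_e$, and let $L=\sum l_e$. Loops, multiple edges and vertices of degree two are allowed. Each edge has two *ends*. At an end $b$ we write $u_b$ for the value of $u$, and $\partial u_b$ for its derivative directed away from the vertex. Some boundary vertices may be designated Dirichlet vertices. For real $q\in L^1(\Omega)$ we consider

$$u_{tt}-u_{xx}+q(x)u=0,\qquad u|_{t=0}=u_t|_{t=0}=0,\tag{1}$$

$$u_b(t)-U_v(t)=h_b(t)\quad\text{for each end } b \text{ at each vertex } v,\tag{2}$$

$$U_v=0\ \text{ at Dirichlet vertices},\qquad \sum_{b\text{ at }v}\partial u_b(t)=f_v(t)\ \text{ at the others}.\tag{3}$$

Here $U_v$ is the unknown vertex value. A *placement* is a choice of $m\ge1$ of the functions $f_v,h_b$ as controls, the rest being zero. As in [AEZ], we take $f_v\in L^2(0,T)$ and $h_b\in H_0^1(0,T)$.

Let $\mathcal H=L^2(\Omega)$. Let $\mathcal H_0^1$ consist of the continuous functions on $\Omega$ that are $H^1$ on each edge and vanish at the Dirichlet vertices. Denote by $R_T\subset\mathcal H_0^1\times\mathcal H$ the set of reachable states $(u,u_t)|_{t=T}$, and put $R_\infty=\bigcup_T R_T$. The system is *exactly* controllable in time $T$ if $R_T$ is the whole space, and *approximately* controllable if $R_T$ is dense.

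To define the critical time, set $q=0$ and collect the $m$ chosen functions $f_v$, $h_b'$ in a vector $g(t)$. A *return control* is a finite train of impulses

$$g=\sum_k g_k\,\delta(t-t_k),\qquad g_k\in\mathbb C^m\setminus\{0\},$$

for which $u_t=u_x=0$ at all large times. Its *duration* is $\max t_k-\min t_k$. Several trains are *independent* if their Fourier transforms are linearly independent at some frequency. For $j=1,\dots,m$ put

$$T_j=\inf\{T:\ \text{there are } j \text{ independent return controls of duration at most } T\}.\tag{4}$$

These numbers depend only on the metric graph, its Dirichlet vertices and the placement. Our main result is the following.

**Theorem 1.**

*a) Suppose the system (1)–(3) is exactly controllable in some time. Then it is exactly controllable in every time $T>T_m$.*

*b) If $0<T<T_m$, then $R_T$ has infinite codimension for every $q$.*

*c) Let $q=0$, with no controllability assumed. If $T>T_m$, then $R_T=R_\infty$. If $0<T<T_m$, then $\overline{R_T}$ has infinite codimension in $\overline{R_\infty}$.*

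In particular, for an exactly controllable system with $q=0$, the minimal times for exact and approximate control coincide. The next theorem describes the numbers $T_j$.

**Theorem 2.**

*a) Always $T_1+\dots+T_m\le 2L$. If the system is exactly controllable in some time for some $q$, or approximately controllable in some time for $q=0$, then*

$$T_1+\dots+T_m=2L.\tag{5}$$

*b) If exactly $k$ of the $T_j$ equal $T_m$, then $kT_m$ is an integer combination of the lengths $l_e$.*

*c) If all lengths are multiples of $\gamma>0$, then $T_m=\gamma\kappa$, where $\kappa$ is the Kalman index of the finite dimensional system (8) below. For arbitrary lengths $(l_e)$, each $T_j$ is the limit of its values along any sequence of length vectors that tend to $(l_e)$ and satisfy all the integer linear relations satisfied by $(l_e)$.*

Such a sequence can always be chosen rational, so $T_m$ is a limit of rank computations. When (5) holds, any $m$ independent return controls, of durations $w_1\le\dots\le w_m$, give the bounds

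$$2L-w_1-\dots-w_{m-1}\le T_m\le w_m,$$

and these bounds can be made arbitrarily close to each other.

The system is *shape controllable* in time $T$ if $u(\cdot,T)$ can be any element of $\mathcal H_0^1$. It is *velocity controllable* if $u_t(\cdot,T)$ can be any element of $\mathcal H$. For velocity control, as in [AEZ], the condition $h_b(T)=0$ is dropped.

**Theorem 3.** *If the system is exactly controllable in some time, it is both shape and velocity controllable for $T>T_m/2$. For $T<T_m/2$ and any $q$, it is neither.*

**Corollary 1.** *On the lasso, let the controls be $f_v$ at the boundary vertex and $h_b$ at one end of the ring (Problem 1 of [AEZ]). For every real $q\in L^1$, the system is exactly controllable if $T>l+2a$, and is not if $T<l+2a$.*

It is elementary that short return controls can be used to shorten other controls. The difficulty is the converse: when they do not exist, we must produce waves that the controls cannot influence. We do this through a duality theorem, derived from an analogue of Minkowski's second theorem in which equality holds.

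For polynomials in one variable that equality is due to Mahler [Ma], and it corresponds to Birkhoff factorization. For incommensurable delays the corresponding almost periodic factorization need not exist [BKS], and we use a dimension count instead. Counting dimensions over large boxes in a group is a known device, see [El]. So is the use of modules for delay systems, see [FM]. The odd and even extensions in the proof of Theorem 3 are those of [AEZ].

Section 2 reduces the problem to a delay system, and Section 3 contains the algebra. The three theorems are proved in Section 4. Section 5 treats the lasso, distributed controls, and the critical time $T=T_m$.

## 2 Solution representations

### 2.1 The delay system

Let $q=0$, and let $N$ be the number of ends. Write $l_b$ for the length of the edge with end $b$, and $\bar b$ for its other end. The wave leaving the vertex through $b$ is $x_b=\partial_tu_b-\partial u_b$. By d'Alembert's formula, the arriving wave is $\partial_tu_b+\partial u_b=x_{\bar b}(t-l_b)$. Conditions (2), (3) become

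$$x_b(t)+x_{\bar b}(t-l_b)=2U_v'+2h_b',\qquad \sum_{b\text{ at }v}\big(x_{\bar b}(t-l_b)-x_b(t)\big)=2f_v,\tag{6}$$

with the second equation replaced by $U_v=0$ at a Dirichlet vertex. Eliminating $U_v'$ gives

$$x(t)=S\,\big(x_b(t-l_b)\big)_b+Bg(t),\tag{7}$$

where $S$ is an orthogonal $N\times N$ matrix and $B$ is a constant $N\times m$ matrix.

In dealing with (7) we shift time, so that $g\in L^2$ acts on $(-T,0)$. The final state is

$$\sigma=\big(x_b|_{(-l_b,0)}\big)_b\in X:=\bigoplus_bL^2(-l_b,0).$$

Let $X_T$ be the set of states reachable from rest, and put $X_\infty=\bigcup_TX_T$.

Passing from $(u,u_t)$ to $u_t\pm u_x$ defines a bounded map $J:\mathcal H_0^1\times\mathcal H\to X$. Its kernel contains only constant displacements, and its range has finite codimension. The condition $h_b\in H_0^1$ says that the corresponding component of $g$ has integral zero. Hence $JR_T$ is a subspace of $X_T$ of codimension at most $m$, for $0<T\le\infty$.

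If all lengths are multiples of $\gamma$, let $y(t)$ list the values $x_b(t-i\gamma)$, $0\le i<l_b/\gamma$. Then (7) reads

$$y(t)=\mathbf A\,y(t-\gamma)+\mathbf B\,g(t),\qquad y(t)\in\mathbb C^{2L/\gamma}.\tag{8}$$

The Kalman index $\kappa$ is the least $j\ge0$ for which $[\mathbf B,\mathbf{AB},\dots,\mathbf A^{j-1}\mathbf B]$ attains its largest rank. The space $X_{j\gamma}$ consists of the $L^2$ functions on $(-\gamma,0)$ with values in the range of this matrix.

### 2.2 Two lemmas on reachable sets

**Lemma 1.** *The operators taking the controls to $(u,u_t)|_{t=T}$, for the potential $q$ and for the zero potential, differ by a compact operator. This remains true without the conditions $h_b(T)=0$. Hence the property that the reachable states, shapes, or velocities have finite codimension does not depend on $q$.*

Proof: Consider the equation with zero potential, zero data and source $qv$, where $v$ is bounded. Its waves $u_t\pm u_x$ are finite sums of integrals of $qv$ along characteristics. They are therefore bounded by $C\|q\|_{L^1}\sup|v|$.

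Successive approximations now show that the solution $u^q$ of (1)–(3) depends boundedly on the controls, in $C([0,T];H^1)\cap C^1([0,T];L^2)$ of each edge. By the Arzelà–Ascoli theorem the dependence is compact in the uniform norm. Since $u^q-u^0$ is generated by the source $-qu^q$, the first two claims follow. Finally, having a range of finite codimension is stable under compact perturbations. $\Box$

Let $W(t)$ denote the group of the uncontrolled equation on $\mathcal H_0^1\times\mathcal H$.

**Lemma 2.** *If $R_{T'}$ has finite codimension in $R_\infty$ for some $T'>0$, then $R_T=R_\infty$ for all $T>T'$.*

Proof: For $s\ge0$, both $R_t$ and $W(s)R_t$ lie in $R_{t+s}$. The integer $\dim R_\infty/R_t$ is nonincreasing on $[T',T]$, so $R_t=R_{t+\epsilon}$ for some $t\in[T',T)$ and $\epsilon>0$. Thus $W(s)R_t\subset R_t$ for $0\le s\le\epsilon$, and hence for all $s\ge0$.

By a smooth partition of unity, every control is a finite sum of controls supported in intervals of length at most $t$. Each of these reaches a state in some $W(s)R_t$. So $R_\infty\subset R_t$. $\Box$

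## 3 Successive minima for impulse trains

### 3.1 Algebraic preliminaries

Let $G\subset\mathbb R$ be the group generated by the lengths, with $\mathbb Z$-basis $\gamma_1>0,\gamma_2,\dots,\gamma_r$. Let $\mathcal A$ be the ring of finite sums $\sum_{s\in G}c_s\delta_s$ under convolution, which we write as a product. It is a ring of Laurent polynomials in $r$ variables, hence a Noetherian unique factorization domain. Its units are the nonzero monomials. Let $\mathcal K$ be its field of fractions.

For a nonzero vector $p$ with entries in $\mathcal A$, let $t_-(p)$ and $t_+(p)$ be the first and last points of its support. Extend these to vectors over $\mathcal K$ by $t_\pm(p/c)=t_\pm(p)-t_\pm(c)$. Define the *width*

$$w=t_+-t_-\in G.$$

A vector over $\mathcal A$ has nonnegative width, but a vector over $\mathcal K$ may have negative width. For a nonzero scalar $c$, and a multilinear map $\Phi$ with constant coefficients,

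$$w(cp)=w(c)+w(p),\qquad w\big(\Phi(p_1,\dots,p_j)\big)\le\sum_i w(p_i),\tag{9}$$

provided the value of $\Phi$ is nonzero. Indeed $t_-(\Phi)\ge\sum t_-(p_i)$ and $t_+(\Phi)\le\sum t_+(p_i)$.

Independence will mean linear independence over $\mathcal K$. Taking minors shows that this agrees with the definition in Section 1.

**Lemma 3.** *Let $p_1,\dots,p_m\in\mathcal A^m$ be independent and of width at most $T$. Then the module they generate contains the columns of a matrix*

$$P=I\delta_0+\sum_{0<s\le T}P_s\delta_s .$$

Proof: Call the coefficient of $p$ at $t_-(p)$ its first coefficient. Suppose the first coefficients of $p_1,\dots,p_{j-1}$ are linearly independent. If that of $p_j$ lies in their span, cancel it by subtracting multiples of $p_1,\dots,p_{j-1}$, translated to begin at $t_-(p_j)$. The new $p_j$ still has width at most $T$, and $t_-(p_j)$ has increased.

This step can be repeated only finitely often. It does not change $p_1\wedge\dots\wedge p_j$, so $t_-(p_j)$ stays bounded above. Also, each point of the support is obtained from an original one by adding numbers from a fixed finite set of positive numbers, and only finitely many such points lie below any bound.

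By induction all $m$ first coefficients become independent. Translate each vector to begin at $0$, and multiply the resulting matrix on the right by the inverse of its coefficient at $0$. $\Box$

Put $G_n=\{\sum k_i\gamma_i:\ k_i\in\mathbb Z,\ |k_i|\le n\text{ for }i\ge2\}$ and $\nu_n=(2n+1)^{r-1}/\gamma_1$. For $t\ge0$,

$$\#\big(G_n\cap[0,t)\big)=(t+o(1))\,\nu_n,\qquad n\to\infty.\tag{10}$$

For $r\ge2$ this follows from Weyl's equidistribution theorem. For $r=1$ it holds when $t\in G$, which is the only case we shall need.

**Lemma 4.** *Let $\mathfrak a\subset\mathcal A$ be a nonzero ideal whose elements have greatest common divisor $d$. For every $\epsilon>0$ it contains an element $c\ne0$ with $w(c)<w(d)+\epsilon$.*

Proof: Dividing by $d$, we may assume $d=1$. If $\mathfrak a=\mathcal A$, as is the case when $r=1$, take $c=\delta_0$.

Otherwise $r\geq 2$. The ideal $\mathfrak a$ lies in no prime ideal of height one, since these are principal. So $\mathcal A/\mathfrak a$ has Krull dimension at most $r-2$. By the Hilbert polynomial theorem, the monomials with exponents $O(n)$ span in it a space of dimension $O(n^{r-2})$.

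The monomials $\delta_s$ with $s\in G_n\cap[0,\epsilon)$ have exponents $O(n)$, and by (10) their number grows like $n^{r-1}$. For large $n$ they are therefore linearly dependent modulo $\mathfrak a$. $\Box$

### 3.2 The sum of the minima

A *lattice* is a finitely generated $\mathcal A$-submodule $\Lambda\subset\mathcal K^m$ that spans $\mathcal K^m$. Let $\det\Lambda\in\mathcal K$ be the greatest common divisor of the determinants of $m$-tuples in $\Lambda$, defined up to a unit. Put

$$\lambda_j(\Lambda)=\inf\{T:\ \Lambda\text{ contains } j \text{ independent vectors of width at most }T\}.$$

For every $\epsilon>0$ one can choose, successively, independent vectors

$$\rho_1,\dots,\rho_m\in\Lambda,\qquad w(\rho_j)<\lambda_j(\Lambda)+\epsilon.\tag{11}$$

**Proposition 1.** *For every lattice, $\lambda_1+\dots+\lambda_m=w(\det\Lambda)$.*

Proof: Multiplying $\Lambda$ by a scalar $c$ adds $m\,w(c)$ to both sides, so we may assume $\Lambda\subset\mathcal A^m$. The determinant of the vectors (11) is a nonzero multiple of $\det\Lambda$. By (9), $w(\det\Lambda)\le\sum\lambda_j$.

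For the converse, fix $T>\lambda_m$. Let $V_n$ be the complex vector space of elements of $\mathcal A^m$ supported in $G_n\cap[0,T)$. We estimate from both sides the dimension $D_n$ of its image in $\mathcal A^m/\Lambda$.

*Lower bound.* Fix $s\in G_n\cap[0,T)$, and consider the elements of $V_n\cap\Lambda$ supported in $[0,s]$. They have width at most $s$. If their coefficients at $s$ are linearly independent, then so are the elements themselves. Hence these coefficients form a space of dimension at most $\#\{j:\lambda_j\le s\}$. Summing over $s$ gives

$$\dim(V_n\cap\Lambda)\le\sum_j\#\big(G_n\cap[\lambda_j,T)\big).$$

Since $\dim V_n=m\,\#(G_n\cap[0,T))$, we obtain

$$D_n\ge\sum_j\#\big(G_n\cap[0,\lambda_j)\big)=\Big(\sum_j\lambda_j+o(1)\Big)\nu_n.\tag{12}$$

*Upper bound.* Consider the elements of $\Lambda$ whose first $j-1$ coordinates vanish. Their $j$th coordinates form a nonzero ideal; let $d_j$ be its greatest common divisor. The localization of $\mathcal A$ at a prime element is a discrete valuation ring. Over it, $\Lambda$ has a triangular basis with diagonal $d_1,\dots,d_m$. Therefore $\det\Lambda=d_1\cdots d_m$.

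By Lemma 4 there are $p_1,\dots,p_m\in\Lambda$ forming a triangular matrix whose diagonal entries $c_j\neq0$ satisfy $w(c_j)<w(d_j)+\epsilon$. Translate them so that $t_-(c_j)=0$.

We reduce an element of $V_n$ modulo these vectors, starting with the first coordinate. If $w(c_1)=0$, that coordinate can be removed at once. Otherwise let $\eta>0$ be the smallest gap in the support of $c_1$. Subtracting a multiple of a translate of $p_1$ replaces

- a term at $s\ge w(c_1)$ by terms in $[0,s-\eta]$;
- a term at $s<0$ by terms in $[s+\eta,w(c_1))$.

We treat all such terms in one round. After a number of rounds bounded independently of $n$, the first coordinate is supported in $[0,w(c_1))$. We then treat the second coordinate with $p_2$, and so on.

Each round changes exponents by a bounded amount. So the $j$th coordinate ends up supported in $G_{n+C}\cap[0,w(c_j))$, with $C$ independent of $n$. Since $\nu_{n+C}/\nu_n\to1$,

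$$D_n\le\Big(\sum_jw(c_j)+o(1)\Big)\nu_n\le\big(w(\det\Lambda)+m\epsilon+o(1)\big)\nu_n .$$

Compare this with (12), let $n\to\infty$, and then let $\epsilon\to0$. $\Box$

### 3.3 Duality

The dual of $\Lambda$ is

$$\Lambda^*=\{p\in\mathcal K^m:\ \rho\cdot p\in\mathcal A\ \text{ for all }\rho\in\Lambda\}.$$

It spans $\mathcal K^m$ and lies in a free module of rank $m$, so it is a lattice. Write $\lambda_j^*=\lambda_j(\Lambda^*)$.

**Proposition 2.**

*a) $\lambda_j^*=-\lambda_{m+1-j}$ for every $j$.*

*b) If $j=m$ or $\lambda_j^*<\lambda_{j+1}^*$, then $\lambda_1^*+\dots+\lambda_j^*\in G$.*

Proof: a) Among $j$ independent vectors $p\in\Lambda^*$ and $m+1-j$ independent vectors $\rho\in\Lambda$, some pair has $\rho\cdot p\ne0$. For that pair, $0\le w(\rho\cdot p)\le w(\rho)+w(p)$. Hence $\lambda_j^*\ge-\lambda_{m+1-j}$.

Conversely, take the vectors (11), and define $p_i$ by

$$\rho\cdot p_i=\frac{\det(\rho_1,\dots,\rho_{i-1},\rho,\rho_{i+1},\dots,\rho_m)}{\det\Lambda}.$$

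The $p_i$ are independent and belong to $\Lambda^*$. By (9) and Proposition 1,

$$w(p_i)\le\sum_{k\ne i}w(\rho_k)-w(\det\Lambda)\le-\lambda_i+m\epsilon .$$

This gives the opposite inequality.

b) For $j=m$ the sum equals $-w(\det\Lambda)$. Otherwise, the vectors of $\Lambda^*$ of width less than $\lambda^*_{j+1}$ span a space of dimension exactly $j$. Their $j$-fold exterior products therefore generate a module $\mathfrak a\,\pi$, where $\pi\in\bigwedge^j\mathcal K^m$ and $\mathfrak a$ is an ideal with greatest common divisor $1$. Taking the product of nearly minimal vectors gives $w(\pi)\le\lambda_1^*+\dots+\lambda_j^*$.

By Lemma 4, choose $c\in\mathfrak a\setminus\{0\}$ with $w(c)<\epsilon$. The pairings of $c\pi$ with the products $\rho_{i_1}\wedge\dots\wedge\rho_{i_j}$ belong to $\mathcal A$, and one of them is nonzero. By (9), (11) and part a),

$$0\le w(\pi)-(\lambda_1^*+\dots+\lambda_j^*)+(j+1)\epsilon.$$

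Thus the sum equals $w(\pi)\in G$. $\Box$

## 4 Exact controllability via return controls

### 4.1 Reachable sets of the delay system

Put $D=\operatorname{diag}(\delta_{l_b})$ and $M=I\delta_0-SD$, so that (7) reads $Mx=Bg$. The first term of $\det M$ is $\delta_0$ and the last is $\pm\delta_{2L}$. Hence $w(\det M)=2L$. Consider the lattice of row vectors

$$\Lambda=\mathcal A^m+\mathcal A^NM^{-1}B.$$

Its dual is

$$\Lambda^*=\{p\in\mathcal A^m:\ M^{-1}Bp\in\mathcal A^N\},$$

which is precisely the set of return controls supported in $G$.

A general return control splits into its parts on the cosets of $G$. Each part is a return control, since (7) does not mix cosets. By multilinearity, from $j$ independent return controls one can select $j$ independent parts, and these can be translated into $G$. Consequently

$$T_j=\lambda_j(\Lambda^*)=-\lambda_{m+1-j}(\Lambda).\tag{13}$$

We next associate functionals on $X$ to elements of $\Lambda$. By geometric series, every $\rho\in\mathcal K$ has an expansion $\rho^{\to}$ as a locally finite sum of impulses that begins at $t_-(\rho)$. It also has an expansion $\rho^{\leftarrow}$ that ends at $t_+(\rho)$. Put

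$$[\rho]=\rho^{\to}-\rho^{\leftarrow},$$

and apply this to vectors entrywise. The map $\rho\mapsto[\rho]$ is $\mathcal A$-linear. It vanishes exactly on $\mathcal A$, because equal expansions have finite support.

For a row $\xi\in\mathcal A^N$ let $\zeta=[\xi M^{-1}]$. Then $\zeta M=0$, that is, $\zeta=\zeta SD$. Suppose $g$ produces the solution $x$ and the final state $\sigma$, which we extend by zero. Truncating $x$ at time $0$ gives

$$M(x1_{t<0})=Bg-SD\sigma.$$

Convolving with $\zeta$, we get $\zeta*\sigma=(\zeta B)*g$. For $\chi\in C_c^\infty(\mathbb R)$ define a bounded functional on $X$ by $F_\chi(\sigma)=(\chi*\zeta*\sigma)(0)$. On reachable states,

$$F_\chi(\sigma)=\int_0^\infty(\chi*\zeta B)(t)\,g(-t)\,dt.\tag{14}$$

**Proposition 3.**

*a) If there are $m$ independent return controls of duration at most $T$, then $X_T=X_\infty$.*

*b) If $0\le T<T_m$, there is an infinite dimensional space of bounded functionals on $X$ that vanish on $X_T$, and no nonzero member of which vanishes on $X_\infty$.*

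Proof: a) Let $P$ be given by Lemma 3, with columns in $\Lambda^*$. Let $g$ be any control with bounded support in $t\le0$. Solve $Pk=g$ forward in time, which takes finitely many steps on bounded intervals, and put $k_0=k1_{t<-T}$. Then $Pk_0$ equals $g$ for $t<-T$ and vanishes for $t>0$.

The control $Pk_0$ generates the solution $(M^{-1}BP)k_0$, which has compact support. The uncontrolled evolution is invertible, so the state of this solution is already zero at time $0$. Hence $g-Pk_0$, which is supported in $[-T,0]$, reaches the same state as $g$.

b) By (13), $\lambda_1(\Lambda)=-T_m$. So there is a nonzero $\rho\in\Lambda$ with $w(\rho)<-T$. Translate it so that $t_+(\rho)=0$; then $\tau:=t_-(\rho)>T$. Choose $\xi$ with $\rho-\xi M^{-1}B\in\mathcal A^m$. Then $\zeta B=[\rho]$ vanishes on $(0,\tau)$ and has a nonzero impulse at $\tau$.

Let $\epsilon>0$ be smaller than $\tau-T$ and than the distance from $\tau$ to any other impulse of $[\rho]$. For $\chi\in C_c^\infty(-\epsilon,0)$, the function $\chi*\zeta B$ vanishes on $[0,T]$. On $(\tau-\epsilon,\tau)$ it equals $\chi(t-\tau)$ times a fixed nonzero vector. By (14), $F_\chi$ vanishes on $X_T$, and it vanishes on $X_\infty$ only if $\chi=0$. $\Box$

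**Remark 1.** The proof uses only that $S$ is invertible. Suppose a system of the form (7), with arbitrary matrices, is approximately controllable in some time. Then $[S,B]$ has rank $N$, so $S+BK$ is invertible for some matrix $K$. Feedback does not change the sets $X_T$. Thus Proposition 3, applied to $S+BK$, gives the minimal time for every such delay system.

### 4.2 Proof of Theorem 1

We begin with c). Let $T>T'>T_m$. Proposition 3a) gives $X_{T'}=X_\infty$. By the properties of $J$ in Section 2.1, $R_{T'}$ has finite codimension in $R_\infty$. Lemma 2 then gives $R_T=R_\infty$.

For $T<T_m$, compose the functionals of Proposition 3b) with $J$. They vanish on $\overline{R_T}$. Their restrictions to $R_\infty$ still form an infinite dimensional space, because $JR_\infty$ has finite codimension in $X_\infty$. This proves c). Part b) follows by Lemma 1.

For a), let the system with potential $q$ be exactly controllable in time $T_0$, and let $T>T'>T_m$. By Lemma 1, the set $R_{T_0}$ for zero potential has finite codimension. By c), so does $R_{T'}$ for zero potential. By Lemma 1 again, so does $R_{T'}$ for the potential $q$. Lemma 2 now gives $R_T=R_\infty=\mathcal H_0^1\times\mathcal H$. $\Box$

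### 4.3 Proof of Theorem 2

a) By (13) and Proposition 1, $\sum T_j=w(1/\det\Lambda)$. The map $\xi\mapsto\xi M^{-1}B$ induces a surjection

$$\mathcal A^N/\mathcal A^NM\longrightarrow\Lambda/\mathcal A^m.\tag{15}$$

After localization at a prime element, the lengths of these two modules are the exponents of that prime in $\det M$ and in $1/\det\Lambda$. Hence $1/\det\Lambda$ divides $\det M$, and $\sum T_j\le2L$. Equality holds if (15) is injective.

Suppose (15) is not injective. Then some $\zeta=[\xi M^{-1}]$ is nonzero and has $\zeta B=0$. By (14), every $F_\chi$ vanishes on $X_\infty$.

If $F_\chi=0$ on all of $X$, then $(\chi*\zeta)_b=0$ on $(0,l_b)$ for every $b$. Put $\theta=(\chi*\zeta)S$. Since $\zeta=\zeta SD$, we have $\theta_b=0$ on $(-l_b,0)$ and $\theta(t)=(\theta_b(t-l_b))_b\,S$. This recursion can be run in both directions, so $\theta=0$ and $\chi*\zeta=0$. If $\chi$ is supported in a sufficiently short interval, this forces $\chi=0$, because the impulses of $\zeta$ are isolated.

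Thus $\overline{X_\infty}$ has infinite codimension. By Section 2.1 and Lemma 1, this contradicts each of the two controllability hypotheses.

b) Apply Proposition 2b) with $j=m$ and, if $k<m$, with $j=m-k$. Then subtract.

c) If $G\subset\gamma\mathbb Z$, then $T_m\in\gamma\mathbb Z$ and the infimum defining it is attained. By Proposition 3, $X_{j\gamma}=X_\infty$ exactly when $j\gamma\ge T_m$. Hence $T_m=\gamma\kappa$.

Now let $l^{(n)}\to l$ be a sequence as in the statement. The assignment $l_e\mapsto l_e^{(n)}$ extends to a homomorphism on $G$. This induces a ring homomorphism that takes $M$ to the matrix of the new graph. It maps $\Lambda$ and $\Lambda^*$ into the corresponding new lattices.

On any fixed finite subset of $G$, the homomorphism preserves order for large $n$. So a fixed independent family remains independent for large $n$, and its widths converge. Applied to $\Lambda^*$, this gives $\limsup T_j(l^{(n)})\le T_j(l)$. Applied to $\Lambda$, together with (13), it gives $\liminf T_j(l^{(n)})\ge T_j(l)$. $\Box$

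### 4.4 Proof of Theorem 3

Let $(\omega_n^2,\varphi_n)$ be the eigenvalues and real orthonormal eigenfunctions of the uncontrolled problem. Integration by parts shows that the coefficients of $u=\sum a_n(t)\varphi_n$ satisfy

$$a_n''+\omega_n^2a_n=\Phi_n(t):=\sum_bh_b(t)\,\partial(\varphi_n)_b-\sum_vf_v(t)\,\varphi_n(v).$$

The elements of $W(-T)R_{2T}$ are therefore the pairs with coefficients

$$\int_0^{2T}\Phi_n(t)\frac{\sin\omega_n(T-t)}{\omega_n}\,dt,\qquad\int_0^{2T}\Phi_n(t)\cos\omega_n(T-t)\,dt,$$

with the usual interpretation when $\omega_n^2\le0$.

The part of the control that is odd about $t=T$ contributes only to the first integral, and the even part only to the second. The restrictions to $(0,T)$ of the odd controls are exactly the admissible shape controls. Those of the even controls are exactly the admissible velocity controls. Thus

$$W(-T)R_{2T}=\mathrm{Sh}_T\times\mathrm{Vel}_T,\tag{16}$$

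where the factors are the shapes and the velocities reachable in time $T$. The first assertion of the theorem now follows from Theorem 1a).

For the second, Lemma 1 allows us to take $q=0$. Choose $\epsilon>0$ with $T+\epsilon<T_m/2$. By Baire's theorem there is an odd $\chi\in C_c^\infty(-\epsilon,\epsilon)$ such that

$$\mu_n:=\int\chi(s)\,\frac{\sin\omega_ns}{\omega_n}\,ds\ne0\qquad\text{for all }n.$$

The operator $Q=\int\chi(s)W(s)\,ds$ acts on coefficients by $(a_n,b_n)\mapsto(\mu_nb_n,-\omega_n^2\mu_na_n)$. It exchanges shapes and velocities, and each of its two entries has a range whose closure has codimension at most one. Moreover, $W(s)R_{2T}\subset R_{2T+2\epsilon}$ for $0\le s\le2\epsilon$. So $Q$ maps the closure of the space (16) into the closure of the same space for $T+\epsilon$.

Suppose one of $\mathrm{Sh}_T$, $\mathrm{Vel}_T$ had finite codimension. Then the closures of both $\mathrm{Sh}_{T+\epsilon}$ and $\mathrm{Vel}_{T+\epsilon}$ would have finite codimension. By (16), so would $\overline{R_{2T+2\epsilon}}$, contrary to Theorem 1c). $\Box$

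## 5 Sharp times in examples

### 5.1 The lasso: proof of Corollary 1

Regard the ring as one edge. Put $y=\delta_l$ and $z=\delta_{2a}$. At the interior vertex, let $x_2,x_3$ be the waves leaving along the ring, with the control $g_2=h'$ at the end carrying $x_2$. Let $\alpha/2$ and $\beta/2$ be the waves leaving and arriving there along the attached edge. Let $g_1$ be the boundary control. Equations (6) give

$$\alpha=(2z-1)x_2+zx_3,\qquad\beta=x_2+(2-z)x_3,$$

$$4g_1=y\alpha-y^{-1}\beta,\qquad 2g_2=(1-z)(x_2-x_3).$$

Every pair $x_2,x_3\in\mathcal A$ thus defines a return control. Solving for $x_3$ and $g_2$, we find

$$x_3=\frac{\alpha-(2z-1)\beta}{2(z-1)^2},\qquad 4g_2=\frac{(3-z)\alpha-(3z-1)\beta}{z-1}.$$

So we obtain a return control whenever $\alpha,\beta$ are Laurent polynomials in $z$ and $\alpha-(2z-1)\beta$ has a double zero at $z=1$.

Let $n=\lfloor l/2a\rfloor$. Two such pairs are

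$$(\alpha,\beta)=\big(z^{-n},\ (n+3)-(n+2)z\big),\qquad(\alpha,\beta)=\big((n+3)z^{-n}-(n+2)z^{-n-1},\ 1\big).$$

For the first pair, $g_1$ is supported in $\{-l,\ 2a-l,\ l-2an\}$ and $g_2$ in $[-2an,2a]$. Both sets lie in $[-l,2a]$.

For the second pair, $g_1$ is supported in $\{-l,\ l-2a(n+1),\ l-2an\}$ and $g_2$ in $[-2a(n+1),0]$. Both sets lie in $[-2a(n+1),\,l-2an]$.

Hence each control has duration at most $l+2a$. The determinant of the two pairs is $(n+2)(n+3)z^{-n-1}(z-1)^2\ne0$. The map $(\alpha,\beta)\mapsto(4g_1,4g_2)$ has determinant

$$\frac{y^{-1}(3-z)-y(3z-1)}{z-1}\ne0.$$

So the two controls are independent, and $T_2\le l+2a$.

By [AEZ, Theorem 1], the system is exactly controllable in time $2(a+l)$ for every real $q\in L^1$. Then (5) gives $T_1=T_2=l+2a$, and Theorem 1 applies. $\Box$

### 5.2 Distributed controls

Let $\mathcal O$ be a nonempty finite union of open intervals in the edges, not dense in $\Omega$. As in [ADJL], consider the equation $u_{tt}-u_{xx}+qu=1_{\mathcal O}F$, with control $F\in L^2$ and homogeneous vertex conditions.

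Let $c>0$ be the length of some interval of an edge that is disjoint from $\overline{\mathcal O}$. Cut $\mathcal O$ into intervals of length at most $c$, and make their endpoints vertices. At both ends of each interval place the control $h_b$, and also $f_v$ unless the vertex is Dirichlet. Let $T_m$ be the number (4) for this placement.

**Corollary 2.** *Parts a) and b) of Theorem 1 hold for the distributed problem, with this $T_m$.*

Proof: Lemmas 1 and 2 hold for distributed controls, with the same proofs. By the argument of Section 4.2, it is enough to show that for $q=0$ the two problems have the same infimum of times at which the reachable set has finite codimension. Both infima are at least $c$, as waves travelling inside the uncontrolled interval show.

By duality, finite codimension means that the energy norm of every uncontrolled solution $\psi$ is bounded, up to a compact term, by an observation. For the distributed problem the observation is $\|\psi_t\|_{L^2(\mathcal O\times(0,T))}$. For the vertex controls, the identity

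$$\frac{d}{dt}\int_\Omega(u_t\psi_t+u_x\psi_x)\,dx=-\sum_v f_v\,\psi_t(v)-\sum_b h_b'\,\partial\psi_b$$

shows that it is the $L^2(0,T)$ norm of $\psi_t$ and $\psi_x$ at the ends of the intervals.

The functions $\psi_t\pm\psi_x$ are constant along characteristics. If $T>c$, a characteristic that lies in one of the intervals at some time in $(0,T)$ passes through one of its ends during $(0,T)$. So the first observation is bounded by a multiple of the second.

Conversely, a characteristic that passes through an end during $(0,T)$ crosses a fixed compact subinterval of $\mathcal O$ near that end during $(-\epsilon,T+\epsilon)$. On this rectangle, $\|\psi_x\|_{L^2}$ is bounded by the norms of $\psi_t$ and $\psi$ on a slightly larger one. This follows on multiplying the equation by $\psi$ times a cutoff. The norm of $\psi$ is a compact term, and $\epsilon$ is arbitrary. $\Box$

### 5.3 Non-controllability at the critical time

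Take the string $(0,3)$ with Dirichlet ends. Place a control $h_b$ at $x=3$, and forces at $x=1$ and $x=\theta\in(0,1)$. Circle rotations govern this example; they also appear for point sources on a string in [AS].

**Proposition 4.** *If $\theta=j/k$ in lowest terms, then $T_3=2+2/k$. If $\theta$ is irrational, then $T_3=2$, and for no $q$ is the system exactly controllable in time $2$.*

Proof: Let $q=0$. Odd reflection identifies $X$ with $L^2(\mathbb R/6\mathbb Z)$. Up to constant factors and an isometric change of the time variable, the adjoint of the map $g\mapsto\sigma$ takes $\psi$ to

$$\big(\psi(t+\theta)-\psi(t-\theta),\quad\psi(t+1)-\psi(t-1),\quad\psi(t+3)\big),\qquad0<t<T.\tag{17}$$

The last component shows that $X_6=X$. By Proposition 3, $T_3$ is then the infimum of the times for which (17) is injective.

Let $T=2+\eta$ with $0<\eta<2$. The last two components vanish exactly when $\psi=0$ on $(3,5)$ and $\psi$ agrees on $(-1,3)$ with a $2$-periodic function $\Psi$ that vanishes on $(-1,-1+\eta)$. In that case $\psi=\Psi$ on $(-1,3+\eta)$, and the first component vanishes exactly when $\Psi$ also has period $2\theta$.

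A nonzero $\Psi$ of this kind exists if and only if $\theta=j/k$ is rational and $\eta<2/k$. Together with the bound $T_3\ge2$ from (5), this gives the stated values.

Finally, let $T=2$. Put $\psi_n=e^{i\pi nt}$ on $(-1,3)$ and $\psi_n=0$ on $(3,5)$. These functions are orthogonal and have equal norms. Their images under (17) have norm $O(|\sin\pi n\theta|)$, which tends to zero along a subsequence. Hence $X_2$ has infinite codimension. By Section 2.1 and Lemma 1, so does $R_2$ for every $q$. $\Box$

Thus the strict inequality in Theorem 1a) is needed. The example also shows that the minimal time can be discontinuous at a dense set of positions of a control. No formula built from finitely many sums, maxima and minima of path lengths can therefore replace (4).
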